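# Universal Risk-Based Estimation of f-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Kullback-Leibler divergence can be estimated from the errors of a nearest neighbor rule with no smoothing parameter and no assumption on the distributions. The estimator is a closed-form function of the runs of equal labels along a greedy tour of the pooled sample. It converges almost surely for every pair of distributions on every separable metric space. Given $N$ i.i.d. labelled points, its expectation never exceeds the divergence, and its mean squared overshoot is $O((1+\chi^2)/N)$ in any dimension. The construction extends to all operator convex f-divergences, with a rate that adapts to smoothness and intrinsic dimension. We also prove that the f-divergences are exactly the quantities that fixed combinations of label patterns can estimate without upward bias.

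## 1. Introduction

Suppose that we are given a set $\mathbf X$ of $n$ points drawn from $P$ and a set $\mathbf Y$ of $m$ points drawn from $Q$, and that we want to know how far apart $P$ and $Q$ are. The points may be vectors on an unknown manifold, curves, or mixtures of discrete and continuous features. For such data there may be no density to estimate and no meaningful dimension. It is still easy to check how often a point and its nearest neighbor (NN) come from different sets.

García-García, von Luxburg and Santos-Rodríguez (2011) found that this should be enough. Using their $(f,l)$-divergences, they wrote the Kullback-Leibler (KL) divergence as an integral of asymptotic NN error rates over all class priors. They then estimated the integrand by subsampling one class. The method uses only the order of the neighbors, but it came without a consistency theorem. There are two obstacles to one. The weight in the integral is unbounded, and had to be truncated. Moreover, outside Euclidean spaces a few points can be the neighbors of all the others, and NN rules can then be inconsistent (Cérou & Guyader, 2006).

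We remove both obstacles by letting each point act as a neighbor only once. Shuffle the pooled sample, start at the first point, move repeatedly to the nearest unvisited point, and close the cycle. Let $K_i$ be the number of points that follow point $i$ on this tour before the first one from the other set. With $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$, the untruncated integral over priors becomes

$$\hat{\mathbb I}_{KL}=\frac1n\sum_{i\in\mathbf X}H_{K_i}-\frac1n\sum_{i\in\mathbf Y}\frac1{K_i+1}+\log\frac mn. \tag{1}$$

Our main result (Thm. 5.1) is that, as $n$ and $m$ grow proportionally, **(1) converges almost surely to $\mathbb I_{KL}(P,Q)\in[0,\infty]$ for all $P,Q$ on every separable metric space.** To our knowledge, no estimator without a smoothing parameter was known to have this property. The same formula with ordinary neighbor ranks is consistent for all distributions on $\mathbb R^d$, but fails in Hilbert space (Thm. 5.3).

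The tour also gives finite-sample guarantees for i.i.d. labelled data. The estimator is never biased upward (Thm. 4.2), and its overshoot obeys a parametric bound that does not involve the space (Thm. 5.2). High dimension can therefore hide a divergence from the estimator, but cannot create one. Sec. 4 develops the method for general divergences, derives rates, and characterizes the f-divergences in terms of such estimators.

### Notation and definitions

Let $P,Q$ be Borel distributions on a separable metric space $(\mathcal X,\rho)$, and let $\pi\in(0,1)$. We write $M=\pi P+(1-\pi)Q$, and $\eta=\pi\,dP/dM$ for the posterior. The densities of $P$ and $Q$ with respect to $M$ are $p=\eta/\pi$ and $q=(1-\eta)/(1-\pi)$. We put
$$\mu_k=\mathbb E_M[\eta^k],\qquad \mu'_k=\mathbb E_M[(1-\eta)^k].$$

The data are points $Z_1,\dots,Z_N$ with labels $\sigma_i$, equal to $1$ for $P$ and $0$ for $Q$. We use two sampling models.

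- In the *labelled model*, the pairs $(Z_i,\sigma_i)$ form an i.i.d. sequence with $Z_i\sim M$ and $\Pr(\sigma_i=1\mid Z_i)=\eta(Z_i)$. The prior is known, and we set $\pi_N=\pi$. This model can be simulated from two samples of size $N$ by tossing coins.
- In the *two-sample model*, we take the first $n$ terms of an i.i.d. sequence from $P$ and the first $m=N-n$ terms of an independent one from $Q$, in uniformly random order. We set $\pi_N=n/N$ and assume $\pi_N\to\pi$.

Let $\eta_N$ be the posterior for the prior $\pi_N$, and $\eta_i=\eta_N(Z_i)$. Changing the prior shifts the log-odds by a constant, so $\eta_N\to\eta$ uniformly. In both models, $\frac1N\sum_i h(Z_i)\to\mathbb E_M[h]$ almost surely (a.s.) for each $h\in L^1(M)$.

For fixed $N$, the two-sample model is the labelled model with prior $\pi_N$, conditioned on $\sum_i\sigma_i=n$. This is the most likely value of the sum. We obtain a *transfer principle*: passing to the two-sample model multiplies the probability of any event by at most $N+1$.

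## 2. NN tours and moments of the posterior

In this section we show that the labels of neighboring points reveal all the moments of $\eta$. Only two properties of the neighbors are needed.

**Definition** A *neighbor system* assigns to each index $i$ a list $i=i_1,i_2,\dots,i_N$ of all the indices. The lists are measurable functions of the unlabelled points and of an independent random seed. The sets $S_k(i)=\{i_1,\dots,i_k\}$ are called *windows*.

- The system has *load* $\lambda$ if, for all $k\le N$, each index lies in at most $\lambda k$ of the windows $S_k(1),\dots,S_k(N)$.
- It is *local* if the following holds whenever $J$ sets of diameter at most $\varepsilon$ contain all but $u$ of the points: for all $k\le N$, at most $k(J+u)$ windows $S_k(i)$ contain an index $j$ with $\rho(Z_i,Z_j)>k\varepsilon$.

A *tour* is a neighbor system given by a cyclic order, the list of $i$ being the cycle read from $i$. Every tour has load $1$. The *NN tour* is the greedy tour of Sec. 1, with ties broken by index. The *sorted lists* instead order the indices $j\ne i$ by $\rho(Z_i,Z_j)$, with ties broken by $|U_i-U_j|$ for independent uniform variables $U_i$.

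**Lemma 2.1.** *If $J$ sets of diameter at most $\varepsilon$ contain all but $u$ points, the NN tour has at most $J+u$ steps longer than $\varepsilon$. In particular, it is local. In Euclidean $\mathbb R^d$, the sorted lists are local and have a load depending only on $d$.*

*Proof.* We may take the sets to be disjoint. If the step leaving a point of one of them is longer than $\varepsilon$, that point is the last of its set to be visited. This gives the count. Each step lies in fewer than $k$ windows of size $k$, which gives locality.

For sorted lists, a point whose set contains at least $k$ points has its whole window within distance $\varepsilon$. There are at most $kJ+u$ other points.

For the load we use the cone argument of Stone (1977). Fix $j$ and cover $\mathbb R^d\setminus\{Z_j\}$ by $c_d$ cones with apex $Z_j$, within each of which all angles are below $60^\circ$. If $Z_i,Z_l$ share a cone and $\|Z_l-Z_j\|\le\|Z_i-Z_j\|$, then $\|Z_i-Z_l\|<\|Z_i-Z_j\|$. So each cone has at most $k-1$ indices $i$ with $j\in S_k(i)$. Among the indices with $Z_i=Z_j$, at most $k-1$ on each side of $U_j$ have this property. Hence the load is at most $c_d+2$. ∎

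For a word $w\in\{0,1\}^k$, let $W_w$ be the fraction of indices $i$ with $(\sigma_{i_1},\dots,\sigma_{i_k})=w$, and let $W_w=0$ if $k>N$. Let $B_w(x)=\prod_r x^{w_r}(1-x)^{1-w_r}$. We denote by $\mathcal G$ the σ-field generated by the points and the seed. In the labelled model the labels are independent given $\mathcal G$, so for $k\le N$ the conditional mean of $W_w$ is
$$\overline W_w=\frac1N\sum_i\prod_{r=1}^k\eta_{i_r}^{w_r}(1-\eta_{i_r})^{1-w_r}.$$

**Theorem 2.2** (Pattern frequencies)**.** *For a local system with fixed load $\lambda$, in either model, $W_w\to\mathbb E_M[B_w(\eta)]$ a.s. for every word $w$.*

*Proof.* Changing one label changes $W_w$ by at most $\lambda k/N$. In the labelled model, the bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(|W_w-\overline W_w|>x)\le2\exp\!\big(-2Nx^2/(\lambda k)^2\big).$$
By the transfer principle and the Borel-Cantelli lemma, $W_w-\overline W_w\to0$ a.s. in both models. Since $\eta_N\to\eta$ uniformly,
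$$\Big|\overline W_w-\frac1N\sum_iB_w(\eta(Z_i))\Big|\le o(1)+\frac1N\sum_i\sum_{j\in S_k(i)}|\eta(Z_j)-\eta(Z_i)|.$$

Fix $\delta>0$. Bounded Lipschitz functions are dense in $L^1(M)$, so there is a Lipschitz $g:\mathcal X\to[0,1]$ with $\mathbb E_M|\eta-g|<\delta$. Choose $\varepsilon>0$ with $\varepsilon\,\mathrm{Lip}(g)\le\delta$. By separability, finitely many balls of diameter at most $\varepsilon$, say $J$, cover all but $\delta$ of the mass of $M$. Let $u$ count the points outside them. By the load bound and locality, the last term above is at most
$$\frac{(\lambda+1)k}N\sum_i|\eta-g|(Z_i)+k^2\delta+\frac{k^2(J+u)}N .$$
Its upper limit is a.s. at most $((\lambda+1)k+2k^2)\delta$. Let $\delta\to0$ and apply the strong law to $B_w(\eta)$. ∎

In particular, predicting each label by the next one on the NN tour has limiting error $\mathbb E_M[2\eta(1-\eta)]$. This is the limit of Cover & Hart (1967), here with no condition on the distributions.

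Unbounded divergences also require control of long runs. Write $W_k$ and $W'_k$ for the frequencies of the words $1^k$ and $0^k$, and let $\hat\mu_k=\frac1N\sum_i\eta_i^k$.

**Lemma 2.3** (Domination)**.** *In the labelled model, for any system with load $\lambda$, any $k\le N$ and any $x>0$,*
$$\overline W_k\le\lambda\hat\mu_k,\qquad \Pr\Big(W_k>2\lambda\hat\mu_k+\frac{\lambda kx}N\Big)\le e^{-x}.$$

*Proof.* The arithmetic-geometric mean inequality gives $\prod_{j\in S_k(i)}\eta_j\le\frac1k\sum_{j\in S_k(i)}\eta_j^k$. Summing over $i$ proves the first claim.

For the second we use the inequality of Finner (1992). It states that if $F_i\ge0$ are functions of independent variables, and each variable enters at most $r$ of them, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^r)^{1/r}$. Take $r=\lambda k$ and $F_i=e^{I_i/r}$, where $I_i$ indicates that all labels in $S_k(i)$ are $1$. Then
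$$\mathbb E[e^{NW_k/r}\mid\mathcal G]\le\prod_i\big(1+(e-1)\mathbb E[I_i\mid\mathcal G]\big)^{1/r}\le e^{2N\overline W_k/r},$$
and Markov's inequality concludes the proof. ∎

## 3. Background on $(f,l)$-divergences

Here we collect the known facts that we use. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the f-divergence (Ali & Silvey, 1966) is $\mathbb I_f=\mathbb E_M[qf(p/q)]$. Where $p$ or $q$ vanishes, the integrand is defined by its limit. Equivalently,
$$\mathbb I_f=\mathbb E_M[\varphi(\eta)],\qquad \varphi(x)=\frac{1-x}{1-\pi}\,f\!\left(\frac{x(1-\pi)}{(1-x)\pi}\right). \tag{2}$$
The functions $\varphi$ obtained in this way are exactly the lower semicontinuous convex functions on $[0,1]$ that are finite on $(0,1)$ and vanish at $\pi$.

The Bayes risk of the square loss at prior $s$, and the corresponding statistical information, are
$$\underline{\mathbb L}_{SQ}(s)=\mathbb E_M\Big[\frac{s(1-s)pq}{sp+(1-s)q}\Big],$$
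$$\Delta\underline{\mathbb L}_{SQ}(s)=s(1-s)-\underline{\mathbb L}_{SQ}(s)=s^2(1-s)^2\,\mathbb E_M\Big[\frac{(p-q)^2}{sp+(1-s)q}\Big].$$
The $(f,SQ)$-divergences of García-García et al. (2011) have the form
$$\mathbb I=\int_{(0,1)}\Delta\underline{\mathbb L}_{SQ}(s)\,\nu(ds) \tag{3}$$
for a positive weight measure $\nu$. We assume $\int s^2(1-s)^2\,\nu(ds)<\infty$. Otherwise, by the Cauchy-Schwarz inequality, (3) is infinite whenever $P\ne Q$. Their Corollary 4.6 says that $\nu(ds)=ds/(s^2(1-s))$ gives the KL divergence.

Adding nonnegative multiples of Pearson's $\chi^2$ and of its reverse to (3) yields exactly the f-divergences with operator convex $f$ (Lesniewski & Ruskai, 1999). These include the Jeffreys, Jensen-Shannon and squared Hellinger divergences. Bach (2026) uses the same representation to build least-squares estimators from a feature map.

## 4. Run estimators

We now expand (3) in the moments of the posterior at the single prior $\pi$. All the coefficients turn out to be nonnegative, which will allow us to use Lemma 2.3.

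**Theorem 4.1** (Run expansion)**.** *Every $(f,SQ)$-divergence, and every f-divergence with operator convex $f$, satisfies*
$$\mathbb I=\sum_{k\ge2}\Big[a_k(\mu_k-\pi^k)+b_k\big(\mu'_k-(1-\pi)^k\big)\Big] \tag{4}$$
*for bounded sequences $a_k,b_k\ge0$ that do not depend on $P$ and $Q$. For (3), one can take*
$$a_k=\int_{(0,\pi]}\frac s\pi\,t(1-t)^{k-2}\,\nu(ds),\qquad b_k=\int_{(\pi,1)}\frac{1-s}{1-\pi}\,t(1-t)^{k-2}\,\nu(ds),$$
*where $t=t(s)$ is the smaller of $\frac{s(1-\pi)}{(1-s)\pi}$ and its reciprocal.*

*Proof.* For $s\le\pi$, substituting for $p$ and $q$ gives
$$\underline{\mathbb L}_{SQ}(s)=\frac s\pi\,\mathbb E_M\Big[\frac{\eta(1-\eta)}{1-(1-t)\eta}\Big]=s-\frac s\pi\sum_{k\ge2}t(1-t)^{k-2}\mu_k .$$
When $P=Q$, we have $\mu_k=\pi^k$ and the left side is $s(1-s)$. Subtracting,
$$\Delta\underline{\mathbb L}_{SQ}(s)=\frac s\pi\sum_{k\ge2}t(1-t)^{k-2}(\mu_k-\pi^k).$$
The case $s>\pi$ follows by exchanging the labels. All terms are nonnegative by Jensen's inequality, so we may integrate termwise. The coefficients are nonincreasing in $k$, and $a_2,b_2$ are finite by the assumption on $\nu$.

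Finally,
$$1+\chi^2(P,Q)=\frac{1-\pi}{\pi^2}\,\mathbb E_M\Big[\frac{\eta^2}{1-\eta}\Big]=\frac{1-\pi}{\pi^2}\sum_{k\ge2}\mu_k. \tag{5}$$
This proves (4) for $\chi^2$, and by symmetry for its reverse. ∎

**Definition** The *run estimator* of a divergence of the form (4) is
$$\hat{\mathbb I}=\sum_{k\ge2}\Big[a_k(W_k-\pi^k)+b_k\big(W'_k-(1-\pi)^k\big)\Big]. \tag{6}$$

This is an integral of classification errors. Let $K_i$ be the largest $r\le N-1$ with $\sigma_{i_1}=\dots=\sigma_{i_{r+1}}$. Keeping each point of class $1$ with probability $t$ changes the prior to $s\le\pi$. If both classes are present, a point $i$ of class $1$ is then misclassified by its first surviving neighbor with probability
$$(1-t)^{K_i}=1-\sum_{k=2}^{K_i+1}t(1-t)^{k-2}.$$
So (6) is a variant of the subsampling scheme of García-García et al. (2011). It uses independent thinning, counts errors on the thinned class, and integrates over the priors exactly.

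### 4.1. Some properties of run estimators

We work in the labelled model for the rest of Sec. 4, until two samples return in Sec. 4.3.

**Theorem 4.2** (No upward bias, and consistency)**.** *For every divergence of the form (4), every $P,Q,N$ and every tour,*
$$\mathbb E\,\hat{\mathbb I}\le\mathbb I .$$
*For the NN tour, $\mathbb E|\hat{\mathbb I}-\mathbb I|\to0$ if $\mathbb I<\infty$, and $\hat{\mathbb I}\to\infty$ a.s. otherwise.*

*Proof.* Lemma 2.3 with $\lambda=1$ gives $\mathbb EW_k\le\mu_k$, and by symmetry $\mathbb EW'_k\le\mu'_k$. This proves the inequality.

For the NN tour, Thm. 2.2 and Fatou's lemma for series give $\liminf\hat{\mathbb I}\ge\mathbb I$ a.s. This settles the infinite case. In the finite case, $\hat{\mathbb I}$ is bounded below by a constant, so $\mathbb E(\mathbb I-\hat{\mathbb I})_+\to0$. Therefore
$$\mathbb E|\hat{\mathbb I}-\mathbb I|=2\,\mathbb E(\mathbb I-\hat{\mathbb I})_++\mathbb E(\hat{\mathbb I}-\mathbb I)\le2\,\mathbb E(\mathbb I-\hat{\mathbb I})_+\to0.\qquad∎$$

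The inequality holds for every tour. It therefore survives a poor choice of metric, approximate neighbor search, and unsupervised feature learning on the same points.

Load $1$ has a second benefit: the first-order term of the bias cancels around the cycle.

**Theorem 4.3** (Adaptive rate)**.** *Suppose that $M$ is carried by a set which, for all $\varepsilon\in(0,1]$, can be covered by $A\varepsilon^{-d}$ sets of diameter at most $\varepsilon$. Suppose that on this set $1-\theta\le\eta\le\theta<1$ and $|\eta(z)-\eta(z')|\le L\rho(z,z')^\beta$, with $0<\beta\le1$. Then, for the NN tour,*
$$\mathbb E|\hat{\mathbb I}-\mathbb I|\le C\big(N^{-2\beta/d}+N^{-1/2}\big),$$
*where $C$ depends only on the divergence and on $\pi,A,d,\theta,L,\beta$.*

*Proof.* Number the points along the tour, modulo $N$, and let $\mathcal E=\frac1N\sum_i(\eta_{i+1}-\eta_i)^2$. Consider
$$F(x)=\frac1k\sum_{j=1}^kx_j^k-\prod_{j=1}^kx_j,\qquad x\in[0,\theta]^k .$$
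Both $F$ and its gradient vanish when all coordinates are equal. The absolute row sums of its Hessian are at most $2(k-1)\theta^{k-2}$. Expanding at $(x_1,\dots,x_1)$ gives
$$0\le F(x)\le(k-1)\theta^{k-2}\sum_j(x_j-x_1)^2.$$
By the triangle inequality, $\frac1N\sum_i(\eta_{i+j}-\eta_i)^2\le j^2\mathcal E$. Averaging $F$ over the windows, we obtain for $k\le N$
$$0\le\hat\mu_k-\overline W_k\le k^4\theta^{k-2}\mathcal E .$$

Each window meets fewer than $2k$ windows, so $\mathrm{Var}(W_k\mid\mathcal G)\le2k\theta^k/N$. Also, $\mathrm{Var}(\hat\mu_k)\le\theta^{2k}/N$. Hence
$$\mathbb E|W_k-\mu_k|\le k^4\theta^{k-2}\,\mathbb E\mathcal E+3\sqrt{k\theta^k/N}.$$
For $k>N$ this still holds, because the left side is $\mu_k\le\theta^k$. The same bound holds for $W'_k$. Summing against the bounded coefficients gives $\mathbb E|\hat{\mathbb I}-\mathbb I|\le C(\mathbb E\mathcal E+N^{-1/2})$.

By Lemma 2.1, at most $A\varepsilon^{-d}$ steps are longer than $\varepsilon$. So
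$$\mathcal E\le\max(1,L^2)\int_0^12\beta\varepsilon^{2\beta-1}\min\Big(1,\frac{A\varepsilon^{-d}}N\Big)d\varepsilon=O\Big(N^{-2\beta/d}+\frac{\log N}N\Big).\qquad∎$$

The estimator uses none of the parameters in the theorem, and $M$ need not have a density. The rate is $N^{-1/2}$ as soon as $\beta\ge d/4$. For the KL divergence this threshold cannot be lowered, even if $Q$ is known to be uniform on a cube (Birgé & Massart, 1995).

When only the likelihood ratio is assumed smooth, Nguyen et al. (2010) and Holzmann & Meister (2026) reach $N^{-1/2}$ for $\beta>d/2$. Below that threshold the latter obtain $N^{-2\beta/(2\beta+d)}$, with a bandwidth tuned to $\beta$. Their methods can exploit smoothness $\beta>1$, which Thm. 4.3 does not cover.

### 4.2. Connecting label patterns and f-divergences

The expansion (4) makes $\varphi$ analytic on $(0,1)$, so it excludes the variational divergence, and with it the Bayes error. We now determine what becomes possible when all label patterns are allowed.

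**Definition** A *pattern statistic* is $T=c+\sum_wc_wW_w$, where $w$ ranges over the finite binary words, $c\in\mathbb R$ and $c_w\ge0$. The coefficients depend neither on $N$ nor on the space. We require that
$$\varphi_T(x)=c+\sum_wc_wB_w(x)$$
be finite on $(0,1)$ and vanish at $\pi$. The *target* of $T$ is its termwise limit $\mathbb E_M[\varphi_T(\eta)]$. We call $T$ *conservative* if $\mathbb ET$ is at most its target for all spaces, all $P,Q,N$ and all tours.

**Theorem 4.4** (Characterization)**.** *A functional of $(P,Q)$ is the target of a conservative pattern statistic if and only if it is an f-divergence. Along the NN tour, every conservative pattern statistic converges to its target in the sense of Thm. 4.2.*

*Proof.* Convergence is proved exactly as in Thm. 4.2.

*Only if.* The function $\varphi=\varphi_T$ is lower semicontinuous, so by (2) it suffices to prove convexity. Let $\bar x=\alpha x_0+(1-\alpha)x_1$, with $x_0,x_1\in[0,1]$ and $\alpha\in(0,1)$. Choose $\varepsilon>0$ so small that $x_2=(\pi-\varepsilon\bar x)/(1-\varepsilon)$ lies in $(0,1)$. Take three points with $M$-masses $\varepsilon\alpha$, $\varepsilon(1-\alpha)$, $1-\varepsilon$ and posteriors $x_0,x_1,x_2$. This is a task with prior $\pi$.

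Use the NN tour of the space in which the first two points are identified. The labels along this tour are those of a two-point task with posteriors $\bar x$ and $x_2$. Thm. 2.2, Fatou's lemma and conservativeness give
$$\varepsilon\varphi(\bar x)+(1-\varepsilon)\varphi(x_2)\le\liminf\mathbb ET\le\varepsilon\alpha\varphi(x_0)+\varepsilon(1-\alpha)\varphi(x_1)+(1-\varepsilon)\varphi(x_2).$$
As $\varphi(x_2)$ is finite, $\varphi$ is convex.

*If.* Write the function in (2) as $\varphi=\sup_jh_j$, where each $h_j$ is affine and $h_j\le\varphi-\varepsilon_j$ for some $\varepsilon_j>0$. We construct functions $g_j:\{0,1\}^{k_j}\to\mathbb R$ and numbers $\delta_j>0$ such that, for independent labels with arbitrary means $x_i$,
$$\mathbb Eg_j\le\frac1{k_j}\sum_{i=1}^{k_j}\varphi(x_i)-\delta_j. \tag{7}$$

Start with $k_1=1$, $g_1=h_1$ and $\delta_1=\varepsilon_1$. Given $g_j$, let $k_{j+1}=rk_j$ for an integer $r\ge2$. For a word of this length, let $A_j$ be the average of $g_j$ over its $r$ consecutive blocks, and let $A'_j$ be $h_{j+1}$ evaluated at its mean label. Put
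$$g_{j+1}=\max(A_j,A'_j).$$
Both $\mathbb EA_j$ and $\mathbb EA'_j$ lie below the average of the $\varphi(x_i)$ by at least $\min(\delta_j,\varepsilon_{j+1})$. Both variables have standard deviation at most $C_j/\sqrt r$, with $C_j$ independent of the $x_i$. Thus $\mathbb Eg_{j+1}\le\max(\mathbb EA_j,\mathbb EA'_j)+2C_j/\sqrt r$. For large $r$, this gives (7) with $\delta_{j+1}=\frac12\min(\delta_j,\varepsilon_{j+1})$.

For a function $g$ of words of one length, write $\langle g\rangle=\sum_wg(w)W_w$. Define
$$T=\langle g_1\rangle+\sum_{j\ge1}\langle g_{j+1}-A_j\rangle .$$
This has the required form, since $g_{j+1}-A_j\ge0$ and $\langle g_1\rangle=\min g_1+\langle g_1-\min g_1\rangle$. On a tour with $N\ge k_{j+1}$, cyclic symmetry gives $\langle A_j\rangle=\langle g_j\rangle$. The sum therefore telescopes to $T=\langle g_j\rangle$ when $k_j\le N<k_{j+1}$. By (7), $\mathbb E[T\mid\mathcal G]\le\frac1N\sum_i\varphi(\eta_i)$, so $\mathbb ET\le\mathbb I_f$.

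For i.i.d. labels with mean $x$, the sequence $\mathbb Eg_j$ increases to $\varphi_T(x)$, and $h_j(x)\le\mathbb Eg_j\le\varphi(x)$. Hence $\varphi_T=\varphi$. ∎

This construction may need very long words, and we offer it only as an existence result. The square loss is what provides explicit coefficients and the rate of Thm. 4.3.

### 4.3. A worked-out example: KL divergence

Take $\nu(ds)=ds/(s^2(1-s))$ in Thm. 4.1. Changing variables with $|dt|/t=ds/(s(1-s))$ gives
$$a_k=\frac1{\pi(k-1)},\qquad b_k=\frac1{\pi k(k-1)}.$$
This can also be checked directly. For $x\in[0,1]$, let
$$\psi(x)=\sum_{k\ge2}\Big[\frac{x^k}{k-1}+\frac{(1-x)^k}{k(k-1)}\Big]=x\log\frac x{1-x}+1-x .$$
Then, whether or not the divergence is finite,
$$\mathbb E_M[\psi(\eta)]=\psi(\pi)+\pi\,\mathbb I_{KL}(P,Q). \tag{8}$$
The empirical counterpart of the left side is
$$R=\sum_{k\ge2}\Big[\frac{W_k}{k-1}+\frac{W'_k}{k(k-1)}\Big]=\frac1N\Big[\sum_{\sigma_i=1}H_{K_i}+\sum_{\sigma_i=0}\frac{K_i}{K_i+1}\Big]. \tag{9}$$
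In both models we define $\hat{\mathbb I}_{KL}=(R-\psi(\pi_N))/\pi_N$. This is (6) in the labelled model, and (1) in the two-sample model.

## 5. Application: KL estimation for arbitrary distributions

The standard KL estimators with a fixed number of neighbors are built from neighbor distances (Wang et al., 2009). They require the dimension, and their consistency theory assumes Lebesgue densities and integrability conditions (Bulinski & Dimitrov, 2021). Estimators based on neighbor counts (Noshad et al., 2017) or on univariate ranks (Stein & de Frutos, 2026) need a resolution parameter that grows with the sample. Noshad et al. leave direct estimation with a fixed number of neighbors for future work. Variational estimators (Nguyen et al., 2010) require the choice of a function class.

Two ingredients of (1) have clear precedents. Counting label changes along a spanning tree or a short path is an established two-sample test (Friedman & Rafsky, 1979; Biswas et al., 2014). For densities on $\mathbb R^d$, the limits of such edge counts are given by the NN risk at one prior (Henze & Penrose, 1999; Arias-Castro & Pelletier, 2016). On discrete alphabets, logarithms have been estimated through their power series (Zhang & Grabchak, 2014) and through harmonic numbers of waiting times (Montgomery-Smith & Schürmann, 2014). The following theorem passes to the full series without any condition on $P$ and $Q$.

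**Theorem 5.1** (Strong universal consistency)**.** *Let $P,Q$ be any distributions on a separable metric space. For any local neighbor system with fixed load, in either sampling model,*
$$\hat{\mathbb I}_{KL}\to\mathbb I_{KL}(P,Q)\in[0,\infty]\quad\text{a.s.}$$
*If the limit is finite, the convergence also holds in $L^1$. This applies to the NN tour in every separable metric space, and to the sorted lists in $\mathbb R^d$.*

*Proof.* By (8), we must show that $R\to\mathbb E_M[\psi(\eta)]$. By Thm. 2.2, each term of (9) converges a.s., and so in $L^1$. The series in $W'_k$ is dominated by $\sum_k1/(k(k-1))$, and hence converges to the right limit in both senses. If $\mathbb I_{KL}=\infty$, Fatou's lemma finishes the proof.

Suppose that $\mathbb I_{KL}<\infty$. It remains to control the tails
$$T_\kappa=\sum_{\kappa<k\le N}\frac{W_k}{k-1}.$$
Fix $\pi^+\in(\pi,1)$, with mixture $M^+$ and posterior $\eta^+$. For large $N$ we have $\eta_N\le\eta^+$. Let $\tau_\kappa=\sum_{k>\kappa}(\eta^+)^k/(k-1)$. By (8) at prior $\pi^+$, the function $\tau_1$ is $M^+$-integrable. Since $M$ is at most a constant multiple of $M^+$, it follows that $\mathbb E_M[\tau_\kappa]\to0$ as $\kappa\to\infty$.

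Let $h=\lceil\sqrt N\rceil$, and let $E_N$ be the event that
$$W_k\le2\lambda\hat\mu_k+\frac{4\lambda k\log N}N\qquad\text{for all }2\le k\le h.$$
By Lemma 2.3 and the transfer principle, $\Pr(E_N^c)\le(N+1)hN^{-4}=O(N^{-2})$ in both models. On $E_N$, for large $N$,
$$\sum_{\kappa<k\le h}\frac{W_k}{k-1}\le\frac{2\lambda}N\sum_i\tau_\kappa(Z_i)+\frac{8\lambda h\log N}N .$$

Longer runs are handled by monotonicity. As $W_k$ is nonincreasing in $k$, its average with weights $1/(k-1)$ over $\kappa<k\le N$ is at most the corresponding average over $\kappa<k\le h$. For fixed $\kappa$, the ratio of the two total weights tends to $2$. So on $E_N$, for large $N$,
$$T_\kappa\le\frac{6\lambda}N\sum_i\tau_\kappa(Z_i)+\frac{24\lambda h\log N}N .$$

The Borel-Cantelli lemma and the strong law give $\limsup_NT_\kappa\le6\lambda\,\mathbb E_M[\tau_\kappa]$ a.s. Since always $T_\kappa\le H_N$, the event $E_N^c$ contributes $o(1)$ to the mean, and $\limsup_N\mathbb ET_\kappa$ obeys the same bound. Letting $\kappa\to\infty$ proves both forms of convergence. The last assertion is Lemma 2.1. ∎

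The theorem also covers mutual information. Let $(\xi_i,\zeta_i)$ be i.i.d. in a product of separable metric spaces. Apply (1) with $\mathbf X=\{(\xi_{3i},\zeta_{3i})\}_{i\le n}$ and $\mathbf Y=\{(\xi_{3i-1},\zeta_{3i-2})\}_{i\le n}$. The result converges a.s. to $I(\xi;\zeta)$ for every joint law.

### 5.1. Dimension-free bounds on the overshoot

Thm. 4.2 excludes overestimation on average. We now bound it in mean square. The proof uses the same domination property again, this time for the $\chi^2$ divergence.

**Theorem 5.2.** *In the labelled model, for every $P,Q,N$ and every tour,*
$$\mathbb E\big[(\hat{\mathbb I}_{KL}-\mathbb I_{KL})_+^2\big]\le\frac1N\left(\frac{26}{\pi^2}+\frac{40\,(1+\chi^2(P,Q))}{1-\pi}\right).$$

*Proof.* By (5) we may assume that $S=\sum_{k\ge2}\mu_k$ is finite. Write $NR=R_1+R_0$ for the two sums on the right of (9). For a function $F$ of the labels, let $D_jF$ be the difference between its values at $\sigma_j=1$ and at $\sigma_j=0$. The Efron-Stein inequality reads
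$$\mathrm{Var}(F\mid\mathcal G)\le\sum_j\eta_j(1-\eta_j)\,\mathbb E[(D_jF)^2\mid\mathcal G].$$
Since $D_jF$ does not depend on $\sigma_j$, the bound remains true if the factor $\eta_j(1-\eta_j)$ is replaced by $\mathbf 1\{\sigma_j=0\}$, or by $\mathbf 1\{\sigma_j=1\}$, inside the expectation.

*The sum $R_1$.* Let $a$ and $b$ be the numbers of consecutive ones immediately before and after position $j$, not counting $j$. If some other label is $0$, then
$$D_jR_1=H_b+\sum_{r=0}^{a-1}\sum_{r'=0}^{b}\frac1{r+r'+1}\le a+2b,$$
because each denominator $v\le a+b$ occurs at most $v$ times. If all other labels are $1$, then $a=b=N-1$ and $D_jR_1=H_{N-1}+N-1$, so the same bound holds.

Now $(a+2b)^2\le3a^2+6b^2$. Hence $\sum_{\sigma_j=0}(D_jR_1)^2$ is at most $9$ times the sum of the squared lengths of the runs of ones. Using $\ell^2=\ell+2\sum_{k\ge2}(\ell-k+1)_+$, we get
$$\sum_{\sigma_j=0}(D_jR_1)^2\le9N\Big(1+2\sum_{k\ge2}W_k\Big).$$
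This is trivially true as well when no label is $0$. Since $\mathbb EW_k\le\mu_k$, we conclude that $\mathbb E\,\mathrm{Var}(R_1\mid\mathcal G)\le9N(1+2S)$.

*The sum $R_0$.* Now let $a$ and $b$ count the consecutive zeros before and after $j$. When both labels are present, a run of $\ell$ zeros contributes $\ell-H_\ell$. If some other label is $1$, then
$$|D_jR_0|=1+H_a+H_b-H_{a+b+1}\le1+H_a .$$
Otherwise $|D_jR_0|=H_{N-1}=H_a$. The Cauchy-Schwarz inequality gives $(1+H_a)^2\le3(1+a)$, and the numbers $1+a$ sum to at most $N$ over the positions with $\sigma_j=1$. So $\mathrm{Var}(R_0\mid\mathcal G)\le3N$. Combining the two bounds,
$$\mathbb E\,\mathrm{Var}(R\mid\mathcal G)\le(24+36S)/N.$$

*Conclusion.* Lemma 2.3 gives $\mathbb E[R\mid\mathcal G]\le\frac1N\sum_i\psi(\eta_i)$. By (8),
$$\pi(\hat{\mathbb I}_{KL}-\mathbb I_{KL})\le\big(R-\mathbb E[R\mid\mathcal G]\big)+\Big(\frac1N\sum_i\psi(\eta_i)-\mathbb E_M[\psi(\eta)]\Big).$$
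The two terms on the right are centered and uncorrelated. We have $0\le\psi(x)\le1+\sum_{k\ge2}x^k/(k-1)$, and by Cauchy-Schwarz the square of this last series is at most $2\sum_{k\ge2}x^k$. Thus $\mathbb E_M[\psi(\eta)^2]\le2+4S$. The right side therefore has second moment at most $(26+40S)/N$. Substituting (5) proves the claim. ∎

The term $\chi^2/(N(1-\pi))$ is natural. Even for smooth densities, the variance of an efficient KL estimator contains the term $\chi^2/m$ (Berrett & Samworth, 2023).

### 5.2. Failure of ordinary neighbors in Hilbert space

The sorted lists correspond to the usual NN rule, and by Thm. 5.1 they suffice in $\mathbb R^d$. The next example shows that they cannot replace the tour in general.

**Theorem 5.3.** *There are distributions $P,Q$ on a countable subset of $\ell^2$, with $\mathbb I_{KL}(P,Q)<\infty$, for which (1) computed from sorted lists tends to infinity in probability along a sequence of sample sizes $n=m$.*

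*Proof.* Let $n_j=2^{4^j}$ for $j\ge1$. Cluster $j$ consists of a hub $z_j=10je_0$ and $n_j^3$ spokes $z_j+e$, where the vectors $e$ are distinct basis vectors other than $e_0$. Both distributions spread mass $2^{-j-1}$ evenly over these spokes. Set $P(\{z_j\})=n_j^{-1/2}$ and $Q(\{z_j\})=n_j^{-2}$, and put the remaining mass, which is positive for both, at the origin. The divergence is finite because $\sum_jn_j^{-1/2}\log n_j<\infty$.

Take $n=m=n_j$. By union bounds and Chebyshev's inequality, the following all hold with probability tending to one:

- the hub $z_j$ receives no point of $\mathbf Y$ and at least $\sqrt{n_j}/2$ points of $\mathbf X$;
- no spoke of cluster $j$ is drawn twice;
- at least $2^{-j-2}n_j$ points of $\mathbf X$ fall on these spokes.

Each of those points is at distance $1$ from the hub, and at distance at least $\sqrt2$ from every other sample point not at the hub. It therefore has $K_i\ge\sqrt{n_j}/2$. So (1) is at least $2^{-j-2}\log(\sqrt{n_j}/2)-1$, which tends to infinity. ∎

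## 6. Conclusions

Integrating NN errors over class priors gives a consistent estimator of the KL divergence for all distributions, provided that no point serves as a neighbor too often. A greedy tour enforces this in every separable metric space, using $O(N^2)$ comparisons of distances and no parameters. For i.i.d. labelled data it also rules out upward bias, gives a dimension-free bound on the overshoot, and cancels the first-order bias. The square loss yields explicit estimators for all operator convex f-divergences, and general label patterns reach exactly the class of all f-divergences. We have not shown that the exponent in Thm. 4.3 is optimal when $\beta<d/4$, and an empirical comparison remains to be done.
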